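# Many Body Problems in Evolutionary Game Dynamics: The Invariant Functions of Network Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when replicator dynamics in a network zero-sum game has a conservation law beyond the known ones. The game may have any number of agents, any number of actions and arbitrary payoffs, provided that it has a fully mixed Nash equilibrium. We prove that, on a connected network, every meromorphic invariant function depends only on the cross entropy to the equilibrium and on invariants that are linear in the log-odds. There is exactly one family of exceptions: Matching Pennies with equal stakes on a path or a ring. These games are completely integrable, so a single additional invariant function forces a full set of them. In every other game, a typical trajectory satisfies no polynomial equation that the known laws do not already impose.

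## 1 Introduction

Much of what is known about learning dynamics that fail to converge comes from conservation laws. In a network zero-sum game with a fully mixed equilibrium, replicator dynamics conserves the cross entropy between the equilibrium and the current state. This leads to Poincaré recurrence (Piliouras and Shamma, 2014). Each further invariant function confines the trajectories to a smaller set.

Nagarajan, Mohamed and Piliouras (2018) showed how much one further invariant can achieve. For three agents with two actions each and zero-sum edges, they found a conserved linear combination of the log-odds, which makes the motion planar and periodic. They also remarked that tori and chaos appear in slightly larger systems.

This leaves open how far the method reaches. A larger game could have invariant functions that nobody has guessed, and simulations cannot exclude this. In celestial mechanics the corresponding question led to the theorems of Bruns (1887) and Poincaré (1892). We answer it for network zero-sum games.

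**Our Results and Techniques.** We allow all invariant functions that are meromorphic in the log-odds. This class contains every rational expression in the probabilities, the log-odds and real powers of the odds. We call an invariant *hidden* if it is independent of the cross entropy and the linear invariants.

Theorem 2 states that hidden invariants occur only for Matching Pennies with equal stakes on a path or a ring. A third action for one agent destroys all of them. So does a third neighbor, an unequal stake or a bias toward one action. In particular, two-agent zero-sum games and zero-sum triangles never have one, whatever the number of actions.

In the exceptional games almost every trajectory moves linearly on a torus. On a ring, the entire probability distribution of the number of mismatched edges is constant in time.

To prove the negative part we continue the dynamics to the complex set where the exponential of the cross entropy vanishes. The trajectories there are straight lines, and the flow generated by a hidden invariant must preserve certain residues on each line. For most agents these residues leave no freedom, and we show that this rigidity spreads through the network. Only paths and rings escape.

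## 2 Preliminaries

### 2.1 Network Zero-Sum Games and Replicator Dynamics

There are $n\ge2$ agents, and agent $i$ has a finite action set $S_i$. The payoff matrices satisfy $A^{j,i}=-(A^{i,j})^T$ and $A^{i,i}=0$. Replicator dynamics is
$$\dot x_{i\alpha}=x_{i\alpha}\sum_j(e_\alpha-x_i)^TA^{i,j}x_j .$$
We fix a fully mixed Nash equilibrium $q$ and use the coordinates
$$y_{i\alpha}=\ln x_{i\alpha}-\sum_\beta q_{i\beta}\ln x_{i\beta}.$$
They identify the interior of the state space with the real points of
$$Y=\prod_i\{y_i\in\mathbb C^{S_i}: q_i\cdot y_i=0\}.$$
Put
$$P_i=\sum_\alpha e^{y_{i\alpha}},\qquad W=\prod_iP_i .$$
Then $x_{i\alpha}=e^{y_{i\alpha}}/P_i$, and $\ln W=-\sum_{i,\alpha} q_{i\alpha}\ln x_{i\alpha}$ is the cross entropy.

For an agent with two actions $\pm$ we also use $z_k=\frac12\ln(x_{k+}/x_{k-})$ and $c_k=q_{k+}-q_{k-}\in(-1,1)$. Then
$$P_k=2e^{-c_kz_k}\cosh z_k. \tag{1}$$

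### 2.2 Hamiltonian Structure

Define a constant Poisson bracket on $Y$ by
$$\{y_{i\alpha},y_{j\beta}\}=(e_\alpha-q_i)^TA^{i,j}(e_\beta-q_j),$$
and let $X_f$ be the vector field with $X_fg=\{g,f\}$. Since $q$ makes every agent indifferent, the replicator field is $X_{\ln W}$.

Let $V_i\subset Y$ be the span of the constant vectors $b_{i\alpha}=X_{y_{i\alpha}}$. They satisfy $\sum_\alpha q_{i\alpha}b_{i\alpha}=0$. We call $\dim V_i$ the *rank* of agent $i$.

The space $V=\sum_iV_i$ carries the symplectic form $\omega(X_f,X_g)=\{f,g\}$, and we write $\dim V=2r$. For $u\in V$ we have $\mathrm df(u)=\omega(X_f,u)$. In particular, the $i$-th block $u_i$ of $u$ vanishes exactly when $\omega(V_i,u)=0$. This holds for every $u\in V_i$.

The affine spaces $y+V$ are the *leaves*, and functions constant on them are *Casimirs*. The linear Casimirs are the known linear invariants.

Agents $i,j$ are *neighbors* if $\omega(V_i,V_j)\ne0$. We assume throughout that:

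- the neighbor graph is connected;
- no agent has two actions with $b_{i\alpha}=b_{i\beta}$.

These are normalizations. Different components evolve independently. Two such actions always earn the same payoff, keep a constant ratio, and can be merged.

An *invariant function* is a meromorphic $F$ on $Y$ with $\{F,W\}=0$. It is *hidden* if $X_F\wedge X_W\not\equiv0$, that is, if it is functionally independent of $W$ and the linear Casimirs. If $r=1$ there are no hidden invariants, because $\omega(X_F,X_W)=0$ forces the two vectors to be parallel.

The dynamics is *completely integrable* if it has $\dim Y-r$ independent invariant functions whose pairwise brackets vanish. The Liouville–Arnold theorem states that a compact connected regular level set of $r$ commuting real functions on a $2r$-dimensional leaf is an $r$-torus, on which their flows are linear (Arnold, 1989). Compactness is automatic here, since $\ln W$ is strictly convex and proper on the real points.

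### 2.3 Exponential Sums

By Hadamard's factorization theorem, an exponential sum with at least two distinct exponents has infinitely many zeros. We also need the following consequence of Liouville's theorem.

**Lemma 1.** *Let $U(s)=\sum_\mu c_\mu e^{\mu s}$ be a finite sum with nonzero coefficients, and suppose that $0$ is interior to the convex hull of its exponents in $\mathbb C$. Let $B(s)=\sum_\mu(a_\mu+a'_\mu s)e^{\mu s}$. Every entire solution of $UE'-EU'=B$ has the form $E=cU+\alpha+\beta s$.*

**Proof** Put $M(s)=\max_\mu|e^{\mu s}|$. There is $\varepsilon>0$ such that $M$ grows by a factor of at least $e^{\varepsilon t}$ when $s$ moves radially outward by a distance $t$. Over distances at most $1$, it changes by a bounded factor.

The functions $w\mapsto U(s+w)/M(s)$ lie in a compact family of nonzero exponential sums. Hurwitz's theorem therefore gives constants $L,C$ with two properties. Every unit disc contains at most $L$ zeros of $U$. Outside the discs of radius $1/(10L)$ around the zeros, $|U|\ge M/C$.

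These small discs form clusters of at most $L$ discs, each cluster of diameter less than $1$. On the unbounded component $\Omega$ of their complement,
$$(E/U)'=B/U^2=O\big((1+|s|)/M(s)\big).$$
Integrate outward along the ray through $s\in\Omega$, making detours around the clusters. Then $E/U$ tends to a limit $c$, and its value at $s$ differs from $c$ by $O((1+|s|)/M(s))$. Integration along large circles, with the same detours, shows that $c$ does not depend on the ray.

Hence $E-cU=O(1+|s|)$ on $\Omega$, and by the maximum principle on all of $\mathbb C$. So $E-cU$ is affine. ∎

## 3 Global Analysis of Network Zero-Sum Games

Suppose that agent $k$ chooses $\sigma_k=\pm1$ and receives $\sigma_k\sigma_{k+1}-\sigma_{k-1}\sigma_k$. She wants to match the next agent and to mismatch the previous one. Replicator dynamics becomes
$$\dot z_k=\tanh z_{k+1}-\tanh z_{k-1}. \tag{2}$$
On a *path* the missing payoff terms are omitted, so $z_0=z_{n+1}=0$. On a *ring* we have $n\ge3$ and $z_{k+n}=\epsilon z_k$ with $\epsilon=\pm1$. The choice $\epsilon=-1$ exchanges the roles on one edge.

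A game is a *pennies chain* if every agent has two actions and its dynamics is one of these systems, up to renaming agents and actions and rescaling time.

**Theorem 2.** *A network zero-sum game with a fully mixed equilibrium, normalized as in Section 2.2, has a hidden invariant function if and only if it is a pennies chain with $r\ge2$. Every pennies chain is completely integrable.*

Section 3.1 proves integrability. Sections 3.2–3.6 prove that there are no other cases.

### 3.1 Invariant Functions for Rings and Paths

Here we take the uniform equilibrium, and $\{z_k,z_{k+1}\}=1$. On a ring, extend each pure profile by $\sigma_{k+n}=\epsilon\sigma_k$, and set
$$\nu(\sigma)=\#\{1\le k\le n:\sigma_k\ne\sigma_{k+1}\},\qquad Q_d=\sum_{\nu(\sigma)=d}e^{\sigma\cdot z}.$$
Then $W=\sum_dQ_d$, and $Q_d/W$ is the probability that $\nu=d$.

**Theorem 3.** *Every pennies chain is completely integrable. On a ring, the distribution of $\nu$ is constant along every trajectory.*

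**Proof** *Commutation on a ring.* The bracket $\{Q_d,Q_{d'}\}$ is the sum of
$$e^{(\sigma+\sigma')\cdot z}\sum_{k=1}^n(\sigma_k\sigma'_{k+1}-\sigma_{k+1}\sigma'_k)$$
over pairs with $\nu(\sigma)=d$ and $\nu(\sigma')=d'$. An edge contributes only if the profiles disagree at exactly one of its endpoints. In particular, pairs with $\sigma'=\pm\sigma$ contribute nothing.

Put $g_k=\sigma_k\sigma_{k+1}$. A maximal arc $[a,b]$ of disagreement contributes $2(g_b-g_{a-1})$. Change $\sigma$ on each such arc by reversing the list $g_{a-1},\dots,g_b$, and keep $\sigma'=-\sigma$ there. This is consistent with the values outside the arc, because the product of the list is unchanged.

The corresponding list for $\sigma'$ differs only by a sign in its two end entries, so it is reversed too. This involution therefore preserves $\nu(\sigma)$, $\nu(\sigma')$ and $\sigma+\sigma'$, while it negates the summand. Hence $\{Q_d,Q_{d'}\}=0$.

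*Independence on a ring.* The corank of the bracket is $1$ for odd $n$. For even $n$ it is $2$ if $\epsilon=1$ and $0$ if $\epsilon=-1$. In every case there are exactly $n-r$ values $d\in[0,n]$ with $(-1)^d=\epsilon$.

Take $z_k=3^{-k}\lambda$ with $\lambda\to+\infty$. The gradient of $\ln Q_d$ tends to the lexicographically largest exponent vector of $Q_d$. For $d\le1$ this is the all-ones vector. For $d\ge2$ its first negative entry is at position $n-d+2\ge2$. These vectors are linearly independent.

*Paths.* Take the ring with $2n+2$ agents and $\epsilon=(-1)^{n+1}$. The involution $(\iota z)_k=(-1)^{k+1}z_{-k}$ preserves the bracket and exchanges $Q_d$ with $Q_{2n+2-d}$. Its fixed space has coordinates $z_1,\dots,z_n$ and satisfies $z_0=z_{n+1}=0$.

On this space, an $\iota$-invariant function has $\partial_0f=\partial_{n+1}f=0$ and $\partial_{-k}f=(-1)^{k+1}\partial_kf$. So the path bracket of the restrictions of two such functions is twice their ring bracket. Applying this to $Q_d+Q_{2n+2-d}$ shows that the restricted $Q_d$ commute. Their sum is $4W^2$, so they are invariant functions of the path.

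The exponent of $z_k$ in a restricted term is $\sigma_k+(-1)^{k+1}\sigma_{-k}\in\{0,\pm2\}$. This expression vanishes for $k=0$ and $k=n+1$. An edge and its mirror image contain exactly one mismatch, unless exactly one endpoint of the edge has exponent zero.

Thus $\nu=n+1-2j$ requires at least $j$ runs of nonzero exponents. Every pattern in $\{0,2\}^n$ with exactly $j$ runs is attained, by taking $\sigma_0=\dots=\sigma_{n+1}=1$. For $1\le j\le\lceil n/2\rceil$, the lexicographically largest exponent vector is therefore $(2,\dots,2,0,2,\dots,0,2)$, with $j-1$ zeros. These $\lceil n/2\rceil=n-r$ vectors are independent. ∎

### 3.2 The Complex Zero Level of $W$

From here through Section 3.6, $F$ is a hidden invariant function. In particular $r\ge2$. "Generic" means outside a set of measure zero.

A *wall* of agent $i$ is a connected component of $\{P_i=0\}$. On a wall, the vector $\xi=(e^{y_{i\alpha}})_\alpha$ has sum zero. It is thus not proportional to $q_i$, so walls are smooth. Up to scaling, $\xi$ ranges over an open set of sum-zero vectors.

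If $|S_i|=2$, the walls are the hyperplanes on which $\cosh z_i=0$. If $|S_i|\ge3$ there is just one wall. Indeed, the sum-zero vectors with nonzero entries form a connected set, in which each entry can circle the origin separately.

Put
$$D_i=X_{P_i}=\sum_\alpha\xi_\alpha b_{i\alpha},\qquad U_i=\prod_{k\ne i}P_k .$$
On a wall of $i$ we have $X_W=U_iD_i$, and up to scaling the values of $D_i$ fill an open subset of $V_i$. The field $D_i$ depends only on $y_i$ and does not move $y_i$. Its orbits are therefore straight lines, which we call the *lines* of the wall.

A *corner* is the intersection of walls of two neighbors $i,j$. It is connected, because the two walls constrain different variables. On it $\mathrm dP_j(D_i)=\omega(D_j,D_i)$ is generically nonzero.

The lines through a null subset of a corner form a null subset of the wall. So along a generic line, the zeros of $U_i$ are simple and are generic points of corners. Such a line meets every corner of its wall, since each neighbor's $P_j$ restricts to an exponential sum with at least two exponents.

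We first extract the leading nontrivial part of $F$.

**Lemma 4.** *Let $p$ be a generic point of a wall or a corner. There are a ball $O$ around $p$ and a meromorphic function $N$ on $O+V$, holomorphic at $p$, such that*
$$\{N,W\}=0,\qquad X_N\wedge X_W=W^{-k}X_F\wedge X_W. \tag{3}$$
*Here $k$ is the order of $X_F\wedge X_W$ along each wall through $p$.*

**Proof** We claim that near $p$, the function $F$ is a power of $W$ times a nonvanishing holomorphic function. For a wall this is clear.

On a corner, $X_W$ vanishes. Moreover, $X_WP_j/P_j$ and $X_WP_i/P_i$ restrict to the corner as $\lambda$ and $-\lambda$, with $\lambda(p)\neq0$. Any component of the zeros or poles of $F$ through the generic point $p$ contains the corner locally. Suppose that one of them is not a wall, and let $f=0$ be its equation.

Invariance of $F$ gives $X_Wf=\kappa f$ with $\kappa$ holomorphic. The restrictions of $f$ to the two walls vanish along the corner to orders $a,b\ge1$. They give $\kappa=a\lambda$ and $\kappa=-b\lambda$ on the corner, a contradiction. So $F$ is a unit times $P_i^{a}P_j^{b}$ for some integers $a,b$, and $X_WF/F=0$ gives $a=b$. This proves the claim.

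Divide $F$ by this power of $W$ to obtain a holomorphic invariant $N$. Suppose that $X_N$ is parallel to $D_i$ on a wall through $p$. Then $\mathrm dN$ kills every vector of $V$ tangent to that wall. The wall is transverse to the leaves at $p$, so near $p$ the function $N$ agrees on it with a holomorphic Casimir $f$.

In the corner case, $N-f$ also vanishes on the second wall, because it is constant on that wall's lines. So in both cases $(N-f)/W$ is again a holomorphic invariant. Replacing $N$ by it lowers the order of $X_N\wedge X_W$ along the walls by one. After finitely many steps this order is zero, which gives (3). ∎

By (3), the local fields $X_N$ define a single meromorphic field $Z$ on each wall of $i$. It takes values in $V$, is determined modulo $D_i$, and **is not identically zero modulo $D_i$**.

Since $X_NW=0$, the field $X_N$ is tangent to the walls. At a generic point of a corner it is the unique representative of $Z$ tangent to both. Thus on a corner $Z$ is an actual meromorphic vector field, and it is the same from both sides.

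**Lemma 5.** *Let $y$ be a generic point of a wall of $i$. Put $D=D_i(y)$, $U(s)=U_i(y+sD)$ and $\delta(s)=X_N(y+sD)$. Let $\widehat D$ be the derivative of $D_i$ in the direction $\delta_0=\delta(0)$. Then*
$$\delta(s)=\delta_0+s\widehat D+E(s)D,$$
*where $E$ is entire and*
$$UE'-EU'=B,\qquad B(s)=\mathrm dU_i|_{y+sD}(\delta_0+s\widehat D). \tag{4}$$
*At each zero of $U$, the vector $\delta(s)$ is the corner value of $Z$.*

**Proof** The identity $[X_N,X_W]=0$, restricted to the line, reads
$$U\delta'=\mathrm dU_i(\delta)\,D+U\,\mathrm dD_i(\delta).$$
The right side lies in $V_i$. So the $i$-th block of $\delta$ is constant, and $\mathrm dD_i(\delta)=\widehat D$. This gives the stated form with a meromorphic $E$ satisfying $UE'=\mathrm dU_i(\delta)=B+EU'$.

The function $(E/U)'=B/U^2$ has at most double poles, all at the simple zeros of $U$. Hence $E$ is entire. At a zero of $U$ we have $\mathrm dU_i(\delta)=0$, so $\delta$ is the representative of $Z$ tangent to both walls. ∎

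### 3.3 Rigid Agents

Fix one wall $\Delta_i$ for each agent. Call $i$ *rigid* if, along a generic line of $\Delta_i$, the field $Z$ takes the same value at all zeros of $U_i$.

**Lemma 6.** *On every wall of every agent $i$, the block $Z_i$ vanishes, and hence $\widehat D=0$. Every agent of rank at least two is rigid.*

**Proof** Tangency to the wall means $\omega(D_i,Z)=0$. In rank one this says $Z_i=0$.

Let the rank be at least two. For $u\in V_i$ write
$$U_i(y+u)=\sum_\lambda C_\lambda(y)e^{\lambda(u)},$$
with distinct real linear forms $\lambda$. Their convex hull is the Minkowski sum, over $k\ne i$, of the convex hulls of the forms $y_{k\beta}|_{V_i}$. Each summand has $0$ in its relative interior, because $q_k$ is fully mixed. Together the summands span the real dual of $V_i$. So $0$ is an interior point of the sum.

For generic $y$, all $C_\lambda(y)$ are nonzero, the numbers $\lambda(D)$ are distinct, and $\operatorname{Re}D$ and $\operatorname{Im}D$ are independent. Hence $0$ is interior to the convex hull of the $\lambda(D)$. Lemma 1 applies to (4) and gives $E=cU+\alpha+\beta s$. Comparing the coefficients of $se^{\lambda(D)s}$ in (4) gives $\widehat D=-\beta D$.

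Consider the affine function $f=\beta+\omega(\cdot,\delta_0)$ on $V_i$. The equation $\widehat D+\beta D=0$, together with $P_i=\mathrm dP_i(\delta_0)=0$, says that
$$\sum_{a\in S_i}\xi_af(b_{ia})g(b_{ia})=0$$
for every affine function $g$ on $V_i$.

The points $b_{ia}$ affinely span $V_i$. The displayed bilinear form is nondegenerate whenever the support of $\xi$ indexes an affine basis, and there are such $\xi$ with sum zero. Its determinant is polynomial in $\xi$, so the form is nondegenerate generically on the wall.

Thus $f=0$, which means $\beta=0$ and $Z_i=0$. At every zero of $U$ we get $Z=\delta_0+\alpha D$. ∎

In particular, $Z$ is constant modulo $D_i$ along the lines of every wall.

For neighbors $i,j$, let $K_{ij}$ be the set of agents $k$ such that $Z_k\equiv0$ on $\Delta_i\cap\Delta_j$. It contains $i$ and $j$. If $i$ is rigid, then $K_{ij}=K_i$ does not depend on $j$, so it contains all neighbors of $i$. Neighboring rigid agents have the same set.

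Now let $j$ have rank one, with $V_j=\mathbb Cv$. For each neighbor $k$, choose a linear form $\ell_k$ in $y_k$ with $\ell_k(v)=1$. The block $Z_k$ vanishes at the zeros of $P_k$ on a line. So every representative of $Z$ on $\Delta_j$ satisfies
$$Z_k=\ell_k(Z)\,v_k. \tag{5}$$
We obtain two facts.

**(a)** For neighbors $i,m$ of $j$, we have $m\in K_{ij}$ if and only if $Z(\ell_i-\ell_m)\equiv0$ on $\Delta_j$. Agent $j$ is rigid if and only if this holds for all such $i,m$.

**(b)** Let $T(y)$ be the derivative of $s\mapsto U_j(y+sv)$ at a simple zero, viewed as a local function on $\Delta_j$. Then $ZT=0$. Indeed, $1/T$ is a residue of $1/U_j$. Its derivative along $Z$ is proportional to a residue of $B/U^2=(E/U)'$, which is zero.

**Lemma 7.** *Suppose that $i$ is rigid and that its neighbor $j$ is not. Then $i$ has rank one, does not have maximum degree, and has no rigid neighbor.*

**Proof** By Lemma 6 we have $V_j=\mathbb Cv$. By (a), $j$ has a neighbor $m\notin K_i$, and $e=Z(\ell_i-\ell_m)$ is not identically zero on $\Delta_j$. The agent $m$ is neither $i$ nor a neighbor of $i$.

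We claim that for every neighbor $k$ of $i$ and every $u\in V_k$,
$$(u_i,u_m)\in\mathbb C\,(v_i,v_m). \tag{6}$$

By adding a vector of $V_i$ we can arrange $\omega(v,u)=0$ without changing $u_i$ or $u_m$. Translation along $u$ then preserves $\Delta_j$. On $\Delta_i\cap\Delta_j$ we have $Z_i=Z_k=0$, so $\omega(Z,u)=0$. This identity extends along the lines to all of $\Delta_j$.

So the local functions $N|_{\Delta_j}$ are constant in the direction $u$. The coordinates of $Z$ modulo $v$ are derivatives of $N$ in constant directions tangent to $\Delta_j$. Hence both $Z$ modulo $v$ and $e$ are invariant under translation along $u$.

Near a generic point of $C=\Delta_j\cap\Delta_i\cap\Delta_m$, define $t_i(y_i)$ and $t_m(y_m)$ by $y-t_iv\in\Delta_i$ and $y-t_mv\in\Delta_m$. Put $\tau=t_i-t_m$. By (5), $Z\tau=e$. The function $T$ belonging to the zero of $P_i$ is $\tau$ times a unit.

Suppose that $\mathrm d\tau(u)\ne0$ at this point. By translation invariance, at generic points of $\{\tau=0\}$ the field $Z$ modulo $v$ is holomorphic and $e\ne0$. But $ZT=0$ forces $Z\tau=0$ there, a contradiction. Therefore
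$$\frac{\mathrm dP_i(u)}{\mathrm dP_i(v)}=\frac{\mathrm dP_m(u)}{\mathrm dP_m(v)}\quad\text{on }C.$$
The two sides depend on different variables, so both equal a constant $c$. Then $\omega(D_i,u-cv)=0$ on $\Delta_i$, which gives $u_i=cv_i$. Likewise $u_m=cv_m$, proving (6).

By (6), the $i$-th blocks of the vectors in $V$ span a line, so $i$ has rank one. Also, every neighbor $k$ of $i$ is a neighbor of $m$. No such $k$ is rigid, since otherwise $m\in K_k=K_i$.

Finally, if $m$ had no further neighbors, (6) would hold for all $u\in V$. Then $Z_i=0$ would imply $Z_m=0$, contrary to $m\notin K_i$. So $m$ has larger degree than $i$. ∎

**Corollary 8.** *Every agent has rank one, and no agent of maximum degree is rigid.*

**Proof** Otherwise, by Lemma 6, some rigid agent has rank at least two or has maximum degree. By Lemma 7 its neighbors are rigid. Each of them has a rigid neighbor, so their neighbors are rigid too. By connectivity all agents are rigid.

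Their common set $K_i$ then contains every agent, so $Z=0$ on the corners $\Delta_i\cap\Delta_j$. Moving along the lines gives $Z\equiv0$ modulo $D_i$ on $\Delta_i$. This contradicts the construction of $Z$. ∎

### 3.4 Agents with Three or More Neighbors

For each $k$ choose a real linear form $z_k$ in $y_k$ such that $X_{z_k}$ spans $V_k$. Then $b_{k\alpha}=\mu_{k\alpha}X_{z_k}$ with distinct real $\mu_{k\alpha}$, and the forms $y_{k\alpha}-\mu_{k\alpha}z_k$ are Casimirs.

Fixing these Casimirs at generic values leaves the coordinates $z_1,\dots,z_n$, with brackets $a_{kl}=\{z_k,z_l\}$. On this slice $P_k=p_k(z_k)$ is an exponential sum with $|S_k|$ terms and simple zeros.

Let $j$ have maximum degree $d$, and label its neighbors $1,\dots,d$. We work in the slice through a generic point of $\Delta_j$, on the hyperplane $z_j=\text{const}$ through that point. Choose any zero $z_k^*$ of each neighbor's $p_k$, and put
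$$t_k=\frac{z_k-z_k^*}{a_{kj}},\qquad \pi_k(t)=\frac{p_k(z_k^*+a_{kj}t)}{a_{kj}p_k'(z_k^*)}=t+O(t^2).$$

The space of lines has as coordinates $\tau=(t_2-t_1,\dots,t_d-t_1)$ and the $z_l$ of the non-neighbors $l\ne j$. These commute with $z_j$. So the space of lines inherits a constant bracket, for which $Z$ is locally the Hamiltonian field of $N$. By (b), $Z$ annihilates
$$T_k=\prod_lp_l(z_l)\prod_{m\le d,\ m\ne k}\pi_m(t_m-t_k),\qquad k=1,\dots,d .$$

Let $\mathcal A$ be the field of meromorphic functions of $\tau$ annihilated by $Z$. It contains $\phi_k=T_k/T_1$, and by the Jacobi identity it is closed under brackets. Since $j$ is not rigid, (a) gives $Z\tau\not\equiv0$. Hence
$$\mathcal A\text{ does not contain }d-1\text{ independent functions.} \tag{7}$$

**Lemma 9.** *The maximum degree is at most two.*

**Proof** Assume $d\ge3$. The *leading part* of a meromorphic function at $\tau=0$ is the quotient of the lowest homogeneous parts of its numerator and denominator. Functions with independent leading parts are independent. The leading part of $\phi_k$ is
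$$\phi_k^0=\frac{\prod_{m\ne k}(t_m-t_k)}{\prod_{m\ne1}(t_m-t_1)},$$
which has degree zero.

We show that, at distinct $t_1,\dots,t_d$, the common kernel of the $\mathrm d\phi_k^0$ is the radial direction. Write a tangent vector as $(f(t_k))_k$, with $f$ a polynomial of degree $h<d$. It changes $\ln\prod_{m\ne k}(t_m-t_k)$ at the rate $g(t_k)$, where
$$g(s)=\sum_m\frac{f(s)-f(t_m)}{s-t_m}-f'(s).$$
If $f$ is monic and $h\ge1$, the leading term of $g$ is $(d-h)s^{h-1}$. So the $g(t_k)$ are all equal exactly when $f$ is affine, as required.

Thus the $\phi^0_k$ provide $d-2$ independent functions, all constant on rays. By (7),
$$\text{no element of }\mathcal A\text{ has a leading part of nonzero degree.} \tag{8}$$

*Case 1: the components of $\tau$ commute.* We first find a non-neighbor $l$ with $\{z_l,\tau\}\ne0$. If there is none, each non-neighbor is adjacent either to all of $1,\dots,d$ or to none of them. Those of the first kind have no other neighbors, by maximality of $d$. Connectivity then excludes the second kind. So $z_j$, the $z_l$ and $\tau$ are $n-1$ independent commuting linear forms. This forces $r\le1$, which is false.

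For such an $l$, the constant vector $\{z_l,\tau\}$ is generically not radial. Hence for some $\phi=\phi_k$, the function $\psi_l=\{z_l,\phi\}$ has a leading part of degree $-1$.

The flow of $X_\phi$ fixes $\tau$ and sends each $z_{l'}$ to $z_{l'}+s\psi_{l'}(\tau)$. The field $Z$ annihilates all iterated brackets of $T_1$ with $\phi$. It therefore annihilates the composition of $T_1$ with this flow. Consequently
$$\sum_{l'}\frac{p_{l'}'}{p_{l'}}(z_{l'}+s\psi_{l'})\,\big(Zz_{l'}+sZ\psi_{l'}\big)$$
does not depend on $s$. At a generic point, the logarithmic derivative with index $l$ has infinitely many poles in $s$, none shared with another index. So $Zz_l+sZ\psi_l$ vanishes identically in $s$. Thus $\psi_l\in\mathcal A$, contradicting (8).

*Case 2: the components of $\tau$ do not commute, and $d\ge4$.* Their brackets form a nonzero constant bivector $\Pi$. It vanishes on the covectors that annihilate $\tau$ only if $\Pi\wedge\tau=0$. This fails for generic $\tau$, because $d-1\ge3$. Hence some $\{\phi_k^0,\phi_m^0\}$ is nonzero. It is the leading part of $\{\phi_k,\phi_m\}\in\mathcal A$ and has degree $-2$, contradicting (8).

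*Case 3: $d=3$ and $\{\tau_1,\tau_2\}=\beta\ne0$.* Subtract linear combinations of $\tau_1,\tau_2$ from the $z_l$ to obtain coordinates $\eta$ that commute with $\tau$. The function $N$ of Lemma 4 is meromorphic for all $\tau\in\mathbb C^2$ and for $\eta$ in an open set.

Put $\tau=(\theta\rho,\rho)$, so that $\phi=\phi_2=\theta-1+O(\rho)$. Near a generic point of $\rho=0$, use $(\rho,\phi,\eta)$ as coordinates. We have
$$\{\rho,\phi\}=-\beta/\rho+O(1),\qquad \ln T_1=2\ln\rho+\text{a holomorphic function}.$$
The equation $\{N,\phi\}=0$ shows that $N$ does not depend on $\rho$. It follows that
$$0=\{\ln T_1,N\}=-2\beta\rho^{-2}\,\partial_\phi N+O(\rho^{-1}).$$
So $N$ depends only on $\eta$. This gives $Z\tau\equiv0$, a contradiction. ∎

### 3.5 Agents with Two Neighbors

All ranks are one and $r\ge2$, so $n\ge4$. By Lemma 9 the network is a path or a cycle.

**Lemma 10.** *Every agent has two actions. In the coordinates of (1), an agent $j$ with two neighbors $k,m$ satisfies*
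$$|a_{kj}|=|a_{mj}|,\qquad c_ka_{kj}+c_ma_{mj}=0 .$$

**Proof** The agent $j$ has maximum degree. Label its neighbors $1,2$. By (7), the ratio $\phi_2=\pi_1(-\tau)/\pi_2(\tau)$ is constant for every choice of $z_1^*$ and $z_2^*$.

Varying $z_2^*$ shows that the zero set $\Gamma$ of $\pi_2$ satisfies $\Gamma-\gamma=\Gamma$ for all $\gamma\in\Gamma$. So $\Gamma$ is an infinite discrete subgroup of $\mathbb C$. It lies in a vertical strip, because the exponents are real, and is therefore cyclic.

By Hadamard's theorem, $\pi_2$ is an exponential times a hyperbolic sine. It has two terms, so this neighbor has two actions. The same holds for the other neighbor. Since $n\geq4$, every agent is adjacent to an agent of degree two, so every agent has two actions.

Now (1) gives $\pi_k(t)=e^{-c_ka_{kj}t}\sinh(a_{kj}t)/a_{kj}$. Constancy of $\phi_2$ yields both equations. ∎

The dynamics is $\dot z_j=\sum_ka_{jk}(\tanh z_k-c_k)$. After renaming actions and rescaling time, $a_{k,k+1}=1$ for $k<n$. By Lemma 10, every agent of degree two obeys (2). If the network is a cycle, the game is therefore a pennies chain.

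### 3.6 The Endpoints of a Path

On a path we have $c_{k-1}=c_{k+1}$ for $1<k<n$, and $\dot z_1=\tanh z_2-c_2$. The remaining bias is detected at the next order in $W$.

**Lemma 11.** *On a path, $c_2=c_{n-1}=0$.*

**Proof** By symmetry it suffices to treat $c=c_2$. Suppose that $c\ne0$. Write $\Delta_1=\{z_1=z_1^*\}$ and put
$$\zeta=z_1-z_1^*,\qquad s=z_2,\qquad w=z_3+\zeta,\qquad \eta=(w,z_4,\dots,z_n).$$
Then $\{\zeta,s\}=1$, and $\eta$ commutes with both $\zeta$ and $s$.

Let $g(s)=e^{cs}/\cosh s$. Since $c_1=c_3$, there is a nonzero meromorphic function $R(\eta)$ with
$$WgR=\frac{\sinh\zeta\,\cosh(w-\zeta)}{\cosh w}=\zeta-\zeta^2\tanh w+O(\zeta^3).$$
Solving for $\zeta$ gives
$$\zeta=\mathcal H(W,s,\eta)=WgR+W^2g^2R^2\tanh w+O(W^3).$$

Take $N$ from Lemma 4 at a generic point of $\Delta_1$, and expand it as $N=\sum_kN_k(s,\eta)W^k$. The coefficients are meromorphic for all $s\in\mathbb C$ and for $\eta$ in a small ball.

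On each level of $W$, the trajectories are those of the Hamiltonian $\zeta-\mathcal H$. So invariance of $N$ reads $\partial_sN=\{\mathcal H,N\}$, with $W$ fixed and the bracket taken in $\eta$.

Order zero says that $N_0$ does not depend on $s$. Order one says that $\partial_sN_1=g\{R,N_0\}$. A derivative has no residues, so $\{R,N_0\}=0$, and $N_1$ does not depend on $s$ either. Order two says that
$$\partial_sN_2=g\{R,N_1\}+g^2\{R^2\tanh w,N_0\}.$$

At a pole where $g$ has residue $\varrho$, the function $g^2$ has residue $2c\varrho^2$. Hence
$$\{R,N_1\}+2c\varrho\,\{R^2\tanh w,N_0\}=0 .$$
Consecutive residues of $g$ have ratio $-e^{\pi c\sqrt{-1}}$, which is not $1$ because $|c|<1$. So $\{R^2\tanh w,N_0\}=0$, and therefore $\{w,N_0\}=0$.

This means that $Zz_3=0$ on $\Delta_1$, so $3\in K_{12}$. By (a), agent $2$ is rigid, contradicting Corollary 8. ∎

**Proof of Theorem 2** If a hidden invariant exists, then $r\ge2$, and Corollary 8 and Lemmas 9–11 show that the game is a pennies chain. Conversely, Theorem 3 gives a pennies chain $n-r$ independent commuting invariants. The Casimirs and $W$ account for only $n-2r+1$ of them, so some are hidden when $r\ge2$. ∎

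### 3.7 Typical Trajectories

The theorem also excludes polynomial relations whose coefficients depend arbitrarily on the initial condition.

**Corollary 12.** *Suppose that the game is not a pennies chain. For almost every interior initial condition $y^0$, every polynomial in $x$ that vanishes along the trajectory vanishes on the whole real $(2r-1)$-sphere*
$$\{y\in y^0+V:\ y\text{ real},\ W(y)=W(y^0)\}.$$

**Proof** Fix a degree bound and a basis $f_1,\dots,f_M$ of the polynomials within that bound. The combinations that vanish on the trajectory through $y$ form the common kernel $\mathcal N(y)$ of the rows $(X_{\ln W}^kf_1,\dots,X_{\ln W}^kf_M)$, $k\ge0$.

Outside a proper analytic set, $\mathcal N$ has constant dimension, and its coordinates in a chart of the Grassmannian are ratios of minors. They are meromorphic and constant on trajectories. By Theorem 2 they are not hidden. So for almost every $y^0$, the space $\mathcal N$ is constant near $y^0$ on the sphere.

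Each polynomial in $\mathcal N(y^0)$ thus vanishes on an open part of the sphere, and by analyticity on all of it. There are only countably many degree bounds, so the exceptional initial conditions form a null set. ∎

## 4 Discussion of Results

### 4.1 Two Agents and Triangles

A pennies chain with at most three agents has $r=1$. So two-agent zero-sum games and zero-sum triangles have no hidden invariants, for any numbers of actions. They are completely integrable exactly when their linear invariants already make them planar. The reduction found by Nagarajan, Mohamed and Piliouras (2018) is thus the only one available to three zero-sum agents.

The conclusion applies to ordinary two-agent Rock-Paper-Scissors, where $r=2$. Simulations of this game show regular motion (Sato et al., 2002; Griffin et al., 2020). No meromorphic conservation law explains that regularity.

### 4.2 Paths and Rings

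The smallest games with a hidden invariant have four agents. They are the path and the ring with $\epsilon=-1$. All pennies chains with $n\ge5$ have hidden invariants. On a path of $n$ agents, almost every trajectory lies on an invariant torus of dimension $\lfloor n/2\rfloor$. The periodic Matching Pennies triangle is the first member of the ring family.

### 4.3 Scope

Theorem 2 extends to conserved functions that are algebraic over the meromorphic ones, since the coefficients of their minimal polynomials are conserved. It also covers polymatrix games that are zero-sum only in total, because these are payoff-equivalent to games with constant-sum edges (Cai and Daskalakis, 2011).

The theorem does not prove chaos. It makes no claim about invariants that are defined only near the real state space or that have infinitely many branches. It also uses a common learning rate. With unequal rates, $W$ becomes a product of powers of the $P_i$, and our residue calculations do not apply.

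Coordination edges can produce other invariants. For the coordination clique $\dot z_i=\sum_{j\ne i}\tanh z_j$, each function
$$J_i=\frac{\prod_{j\ne i}\sinh(z_i-z_j)}{\cosh z_i}$$
satisfies $\dot J_i=-(n-1)J_i$, so the ratios $J_i/J_k$ are conserved.

### 4.4 Related Work

The closest work is that of Nagarajan, Mohamed and Piliouras (2018), and its continuation by Nagarajan, Balduzzi and Piliouras (2020). Both construct conservation laws and use them to reduce dimension. The Hamiltonian structure is due to Hofbauer (1996) for two agents and to Alishah and Duarte (2015) for polymatrix games. Czechowski and Piliouras (2022) exclude chaos in binary games where each agent is influenced by at most one other. We know of no published result proving a list of invariants complete for general network zero-sum games.

For the single-population replicator equation, which is a different system, integrable families were constructed by Paik and Griffin (2023) and by Visomirski and Griffin (2024, 2026). Paik and Griffin raise the classification problem in that setting.

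Equation (2) is the modified Volterra lattice, a real reduction of the hierarchy of Ablowitz and Ladik (1975). Its integrability on a ring is classical; see Nenciu (2005) for the periodic Ablowitz–Ladik problem. Integrable boundary conditions for lattices are studied by Adler and Habibullin (1997). Theorem 3 gives a direct proof in the language of the game. It uses two known devices: combinatorial cancellation of Poisson brackets (Itoh, 2009) and restriction to the fixed space of a Poisson involution (Fernandes and Vanhaecke, 2001). Our main contribution is the converse in Theorem 2.

That converse also draws on classical ideas. Extracting a leading term by repeated subtraction, and using periods to obstruct integrals, go back to Poincaré (1892). The use of loops in complex time follows Ziglin (1982). Kozlov and Treshchev (1990) classified integrable cases with polynomial integrals for a different family, the generalized Toda systems.

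## 5 Conclusion

For replicator dynamics in connected network zero-sum games with a fully mixed equilibrium, meromorphic conservation laws obey a dichotomy. Either the cross entropy and the linear invariants account for all of them, or the game is Matching Pennies with equal stakes on a path or a ring and is completely integrable. Two questions remain. One is to obtain the corresponding list for networks that mix friends and foes. The other is to decide whether every zero-sum game with $r\ge2$ outside our list has real chaotic trajectories.
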